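# How many knots? Phase transitions in a Bayesian monotone regression spline

Claude

*Autonomous unpublished manuscript*

**Summary.** The monotone regression spline of Shively, Sager and Walker selects its knots from $m$ candidates and gives the slope at each selected knot a prior atom at zero. We ask how the posterior depends on $m$, assuming an equally spaced design, normal errors of known variance and a fixed inclusion probability. For a continuously differentiable true function there is a sharp transition at $m\asymp n^{1/3}(\log n)^{2/3}$. Posterior draws become staircases precisely where the true slope is below an explicit threshold, provided that the slope equals the threshold only on a null set. We find the exact asymptotic error at this scale, and show that credible balls about the posterior mean have vanishing coverage once positive slopes are flattened. For a non-quadratic true function with three continuous derivatives and positive slope, and for $m=n^a$, we obtain the exact exponent of the error for every $0<a<5/4$ other than $1/3$ and $7/12$. As $a$ grows the error falls, jumps up, falls again and finally rises. For such functions, and $m\to\infty$ at most polynomially fast, the posterior is consistent if and only if $m=o(n^{5/4})$.

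*Keywords*: Credible sets; Knot selection; Mixture prior distributions; Monotone regression; Phase transition; Posterior contraction

## 1. Introduction

Dose–response and demand curves are often believed to be monotone, and it is often of interest to know where they are flat. Shively *et al.* (2009) proposed a Bayesian regression spline that allows for both features. Knots are selected from $m$ candidates, as in Smith and Kohn (1996). The slope at a selected knot is exactly zero with positive probability, a device also used by Neelon and Dunson (2004). Since unnecessary knots can be discarded, one might expect the value of $m$ to matter little once it is large.

We show that it matters a great deal, because the two devices interact. A smooth increasing stretch of the curve is produced by discarding nearly all of its candidate knots. A flat stretch can be produced in many more ways, since each candidate may be either discarded or retained with slope zero. The prior therefore rewards flatness by an amount proportional to $m$. When this reward exceeds the cost of replacing the curve by a staircase, the posterior makes the replacement.

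Theorem 1 locates this transition exactly. Let $p$ be the inclusion probability, let $\sigma^2$ be the known error variance and let $\delta=\log\{(1-p/2)/(1-p)\}$. When $m$ is proportional to $n^{1/3}(\log n)^{2/3}$, the slopes that are flattened are those below

$$\frac{8\sqrt2}{3}\,\frac{\sigma(\delta m)^{3/2}}{n^{1/2}\log n}.$$

Theorems 2–4 deal with smaller and larger $m$. Table 1 collects the resulting exponents, each of which is established by matching upper and lower bounds.

**Table 1.** Squared error $n^{-\rho+o(1)}$ of a posterior draw when $m=n^{a+o(1)}$†

| Range of $a$ | Exponent $\rho$ | Limiting length of the flat set | Theorem |
|---|---|---|---|
| $0<a\le 1/7$ | $6a$ | 0 | 2 |
| $1/7\le a<1/3$ | $6/7$ | 0 | 2 |
| $1/3<a<7/12$ | $2/3$ | 1 | 1 |
| $7/12<a\le 3/4$ | $3/8+a/2$ | 1 | 3 |
| $3/4\le a<5/4$ | $15/8-3a/2$ | 1 | 3 |

†The true function is in $C^3[0,1]$, has positive derivative and is not a polynomial of degree at most 2. The design is equally spaced, $\sigma$ is known and $p$ is fixed.

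Earlier theory gives consistency or upper bounds on the error. Shively *et al.* (2009) studied consistency for a fixed prior on monotone functions, and remarked that the dimension of a finite approximation may grow at any speed. Theorem 4 shows that, in our setting, the remark does not extend to their spline prior. Scott *et al.* (2015) studied Bayes factors for related priors. Nearly optimal contraction rates are known for random knot splines (Belitser and Serra, 2014) and for step function priors in monotone regression (Han, 2021; Chakraborty and Ghosal, 2021). The closest result is that of Kim and Mak (2026). They obtained the upper bound $(\log n/n)^{1/3}$ for a monotone basis with spike-and-slab weights, on any sufficiently fine grid of polynomial size, with an inclusion probability of order $1/m$. All these rate results control the number of active terms through the prior.

It is well known that a fixed inclusion probability gives no such control (Scott and Berger, 2010). That observation suggests a gradual loss through overfitting. It does not predict a threshold for the slope, a jump in the rate or a later recovery, and we know of no earlier results of these kinds. Our method is to evaluate the marginal likelihood on an exponential scale, in the spirit of Coram and Lalley (2006). The results are asymptotic, and do not conflict with the good performance that Shively *et al.* (2009) reported for $m=33$.

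Section 2 describes the model and the prior. Section 3 gives bounds for the likelihood and for prior probabilities. Section 4 establishes the transition, and Section 5 treats the other ranges of $m$. One proof is deferred to Appendix A.

## 2. The constrained regression spline

### 2.1. The model

We observe

$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad i=0,\ldots,n,$$

where $f_0$ is non-decreasing and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma$ known. Put $M=m+1$ and call $t_j=j/M$, $j=0,\ldots,M$, the *sites*. The fitted function is

$$f(x)=\alpha+\beta_1x+\sum_{j=0}^{m}\beta_{j+2}(x-t_j)_+^2 .$$

### 2.2. Prior distributions

We use the prior $\Pi$ of Shively *et al.* (2009), section 3.2, with their scale factor $n$. The intercept has a fixed normal prior. Each $\beta_j$ is included independently with a fixed probability $p\in(0,1)$. Call $t_M$ and the included knots *nodes*, and call the other sites *empty*. Then $f'$ is linear between nodes and constant to the left of the first node. Its values at the nodes are independent copies of $\max(0,\gamma)$, where $\gamma\sim N(0,n\sigma^2)$, except that the first value is zero when $\beta_1$ is excluded. We speak of *zero nodes* and *positive nodes*.

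Let $N$ be the number of positive nodes. Let $F$ be the union of the *cells* $[t_{j-1},t_j]$ on which $f$ is constant, and let $|F|$ be its length. Put

$$q=1-p/2,\qquad r=(1-p)/q,\qquad \delta=-\log r .$$

If $\Pi'$ is the prior with $\beta_1$ always included, then $p\Pi'\le\Pi\le2\Pi'$. Constant factors do not affect any of our bounds on integrals of non-negative functions, so we compute with $\Pi'$ and drop the prime. Each site other than $t_M$ is then independently empty, a zero node or a positive node, with probabilities $1-p$, $p/2$ and $p/2$. In the lemmas and proofs we also take $\sigma=1$, which amounts to dividing the data by $\sigma$.

### 2.3. Notation

Write $u=f-f_0$, $\|u\|^2=\sum_iu(x_i)^2$ and $\|u\|_n^2=\|u\|^2/n$, and let $\langle\cdot,\cdot\rangle$ be the inner product for $\|\cdot\|$. The posterior is $\Pi_n$ and its mean is $\bar f$. Expectations under the prior and under the true model are $E_\Pi$ and $E_0$.

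A statement about $f$ holds *with high probability* if its posterior probability tends to 1 in probability under the true model. Limits and orders of magnitude of functionals of $f$ are understood in this sense. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large and $\log m=O(\log n)$.

## 3. Bounds for the likelihood and the prior

### 3.1. The likelihood ratio

Let $\mathcal L(f)=\exp(\langle\varepsilon,u\rangle-\|u\|^2/2)$ and $\Lambda_n(\mathcal A)=\int_{\mathcal A}\mathcal L\,d\Pi$. Write $\Lambda_n$ for the integral over all $f$, so that $\Pi_n(\mathcal A)=\Lambda_n(\mathcal A)/\Lambda_n$.

We use two standard facts (Ghosal *et al.*, 2000; Castillo, 2008). If $\|u\|^2\le t$ on $\mathcal A$, then Jensen's inequality gives

$$\log\Lambda_n\ge\log\Pi(\mathcal A)-t/2+Z,\tag{1}$$

where $Z$ is centred normal with variance at most $t$. Also, by Fubini's theorem,

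$$E_0\Lambda_n(\mathcal A)=\Pi(\mathcal A).\tag{2}$$

A *weight* is a function $\psi$ with a constant value $\psi_i$ on each interval $(x_{i-1},x_i]$. Put $\psi_0=\psi_{n+1}=0$ and $(\Delta\psi)_i=\psi_{i+1}-\psi_i$. Summation by parts gives

$$\int\psi\,du=-\langle\Delta\psi,u\rangle .\tag{3}$$

For an integer $J\le n$, let $\omega_J$ be the weight with values $\{\min(i,n+1-i,n/J)\log n\}^{1/2}$. Note that $\|\Delta\omega_J\|^2\le C\log^2n$. The following lemma, proved in Appendix A, converts the noise into a weight.

**Lemma 1.** There are a random vector $v$ with $\|v\|^2\sim\chi^2_J$ and a random weight $\xi$ such that, for every $f$, every weight $\psi$ and every $\eta>0$,

$$\langle\varepsilon,u\rangle\le\eta\|u\|^2+\frac{\|v\|^2+\|\Delta\psi\|^2}{2\eta}-\int(\psi+\xi)\,du .\tag{4}$$

Moreover $\Xi=\max(|\xi|/\omega_J)$ satisfies $E_0\Xi^2\le C$ and $\mathrm{pr}(\Xi>2)\to0$.

Take $J=J_0=\lceil(n\log n)^{1/3}\rceil$ and $\psi=(\Xi+1)\omega_{J_0}$, and note that $\omega_{J_0}\le J_0$. We obtain a random variable $\Gamma\ge0$ such that, for all non-decreasing $f$ and $0<\eta\le1$,

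$$\langle\varepsilon,u\rangle\le\eta\|u\|^2+\Gamma/\eta-\int\omega_{J_0}\,df,\qquad E_0\Gamma\le CJ_0 .\tag{5}$$

This is a quantitative form of the bound on the maximized likelihood that was used by Walker and Hjort (2001) and Shively *et al.* (2009).

### 3.2. Laplace transforms of the prior

Let $S$ be the set of positive nodes. Any given value of $S$ has probability at most $Cq^M(1-r)^{|S|}$. Given $S$, the remaining sites other than $t_M$ are independently empty with probability $r$.

We can write $f'=\sum_{j\in S}\gamma_jB_j$. The hat function $B_j$ depends on the neighbouring nodes, but it always dominates $B_j^0(x)=(1-M|x-t_j|)_+$. Given the types of all sites, the $\gamma_j$ are independent with Laplace transform

$$L(w)=c_n\int_0^\infty\exp\{-\gamma^2/(2n)-w\gamma\}\,d\gamma,\qquad c_n=\{2/(\pi n)\}^{1/2}.$$

For $\psi\ge0$, node $j$ therefore contributes to the conditional expectation of $\exp(-\int\psi\,df)$ a factor of at most

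$$z_j=\min\Big(1,\;c_n\Big/\!\int\psi B_j^0\Big).$$

Let $U$ and $V$ be independent, each taking the value $i\ge1$ with probability $(1-r)r^{i-1}$. Define $K$ by

$$K^2=2(1-r)c_nM^2\,E\{1/(U+V)\},\qquad\text{so that}\quad K\asymp mn^{-1/4}.$$

Finally, put $d(x)=\min(x,1-x)$ and $d_j=1+\min(j,M-j)$.

**Lemma 2.** If $\psi\ge A\,d^{2/3}$ with $A>0$, and if $z>0$ and $0\le\theta<\delta$, then

$$E_\Pi\Big[z^N\exp\Big\{\theta M(1-|F|)-\int\psi\,df\Big\}\Big]\le C_\theta\,q^M\exp(C_\theta zK^2/A).$$

*Proof.* Given $S$, the other sites form $N+1$ independent runs, some possibly of length zero. In a run, let $i$ be the number of sites before the first zero node and $i'$ the number after the last. If there is no zero node, let $i$ be the length of the run and $i'=0$. The run accounts for at most $i+i'+2$ non-flat cells, and a given pair $(i,i')$ has probability at most $r^{i+i'}$. Since $re^\theta<1$,

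$$E_\Pi[\exp\{\theta M(1-|F|)\}\mid S]\le C_\theta^{N+1}.$$

Summing over $S$ gives the bound $C_\theta q^M\prod_j(1+C_\theta zz_j)$. Now $\int\psi B_j^0\ge cAM^{-1}(d_j/M)^{2/3}$, so $\sum_jz_j\le CK^2/A$. ∎

For large $m$ we need the exact leading term, and also a version for complex arguments. Put

$$R(h)=(Kn^{-1/4}+Khn^{-1/8})\log^3n .$$

**Lemma 3.** Suppose that $m\ge n^{1/2}$, $0<h\le1$ and $cK\min\{1,(d/h)^{2/3}\}\le\psi\le CK$. Let $\zeta$ be a bounded real function that has a constant value $\zeta_l$ on each of some disjoint intervals $I_l\subset[1/3,2/3]$, where $|I_l|\ge M^{-1}\log^2n$. Then

$$\Big|E_\Pi\exp\Big\{-\int(\psi+\mathrm i\zeta)\,df\Big\}\Big|\le q^M\exp\Big\{\int\frac{K^2}{\psi}+CR(h)-cK\sum_l|I_l|\min\Big(1,\frac{\zeta_l^2}{K^2}\Big)\Big\}.$$

*Proof.* Let $D=\lceil\delta^{-1}\log M\rceil$, so that $r^D\le1/M$. Call $j\in S$ *isolated* if $D<j<M-D$ and no other element of $S$ is within $2D$ of it. Given $S$, the windows $\{j-D,\ldots,j+D\}$ of the isolated nodes are disjoint, so their contents are independent.

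Let $B_{j,U,V}$ be the hat with peak at $t_j$ and support $[t_{j-U},t_{j+V}]$, and let $w_j=\int(\psi+\mathrm i\zeta)B_{j,U,V}$. The modulus of the conditional expectation given $S$ is at most a product in which an isolated node contributes

$$\bar z_j=2r^D+E\{|L(w_j)|;\ U,V\le D\}$$

and any other node contributes $z_j$. We sum separately over three parts of $S$.

(a) *Nodes within $2D$ of another element of $S$.* These can be partitioned into pairs and triples of diameter at most $4D$. Since $z_j\le1$, the sum over this part is at most $\exp(CD^2\sum z_j^2)$. By assumption, $z_j\le Cn^{-1/4}\max\{1,(Mh/d_j)^{2/3}\}$. Using $z_j^2\le z_j^{3/2}$ when $d_j\le Mh$, we obtain

$$\sum_j z_j^2\le C(Mn^{-1/2}+Mhn^{-3/8}\log n).$$

Hence $D^2\sum z_j^2\le CR(h)$.

(b) *Other non-isolated nodes.* These lie among $2D+2$ sites near the ends, so the sum over this part is at most $2^{2D+2}$.

(c) *Isolated nodes.* The sum over this part is at most $\exp\{(1-r)\sum\bar z_j\}$. The hat $B_{j,U,V}$ has area $\tau=(U+V)/(2M)$, and the Cauchy–Schwarz inequality gives

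$$|L(w_j)|\le\frac{c_n}{\operatorname{Re}w_j}\le\frac{c_n}{\tau^2}\int\frac{B_{j,U,V}}{\psi}.$$

For fixed $U$ and $V$, the translates of the hat by all multiples of $1/M$ sum to the constant $M\tau$. Therefore

$$(1-r)\sum_jE(c_n/\operatorname{Re}w_j;\ U,V\le D)\le\int K^2/\psi .\tag{6}$$

This proves the lemma apart from its last term. For that term, integration by parts gives

$$|L(w)|\le c_n|w|^{-1}\{1+n^{-1}(\operatorname{Re}w)^{-2}\}.$$

At least $cM|I_l|$ sites have their windows inside $I_l$. For these, $\operatorname{Re}w_j\asymp K\tau$ and $\operatorname{Im}w_j=\zeta_l\tau$. Their terms in inequality (6) are of exact order $K/M$, and can be multiplied by $1-c\min(1,\zeta_l^2/K^2)+Cn^{-1/2}$. Since $Kn^{-1/2}\le R(h)$, the result follows. ∎

### 3.3. Prior probability of a neighbourhood

For an increasing function $g$, put $G(g)=2K\int_0^1\sqrt{g'}$.

**Lemma 4.** Suppose that $m\ge n^{1/2}$ and $J\le\min(n^{1/2},K/\log n)$. Cut $[0,1]$ into $J$ blocks at the sites with indices $\lfloor lM/J\rfloor$. Let $g$ be bounded by $C$ and continuous, with $c\le g'\le C$ and $|g''|\le C$ inside each block. Then

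$$\Pi\big[\|f-g\|_\infty\le C\{J^{-2}+(KJ)^{-1/2}\}\big]\ge q^M\exp\{G(g)-C(J+Kn^{-1/4})\log n\}.$$

*Proof.* Consider a block with $M'$ cells and length $\tau=M'/M$, over which $g$ rises by $\rho$. Assign to it all its sites except its right end point. With $D$ as above, put

$$\nu=\lceil K(\tau\rho)^{1/2}\rceil\asymp M'n^{-1/4},\qquad M''=M'-(2D+1)(\nu+1).$$

Choose integers $1\le i_1\le\ldots\le i_\nu\le M''$ with $\max_j|i_j/M''-j/\nu|\le C\nu^{-1/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, at least half of all sequences in $\{1,\ldots,M''\}^\nu$ have this property after sorting. There are thus at least $(M'')^\nu/(2\,\nu!)$ choices.

For each choice, require the positive nodes of the block to be exactly the sites $i_j+(2D+1)j$, counted from its left end. Require each of them to have a zero node within $D$ sites on both sides. The $j$th node produces a rise $\rho_j=\gamma_j(U+V)/(2M)$, where $U$ and $V$ are its distances to these zero nodes. On the event described, the rises have joint subprobability density at least

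$$q^{M'}\prod_{j=1}^\nu\Big\{\Big(1-\frac CM\Big)\frac{K^2}{M}\exp\Big(-\frac{M^2\rho_j^2}{2n}\Big)\Big\}.$$

For $\rho'\in[\rho,\rho+n^{-2}]$, the simplex $\sum\rho_j=\rho'$ has volume $(\rho')^{\nu-1}/(\nu-1)!$. On at least half of it, every partial sum $\rho_1+\ldots+\rho_j$ is within $C\rho\nu^{-1/2}$ of $j\rho'/\nu$ and $\sum\rho_j^2\le C\rho^2/\nu$. This follows from the same inequality and Markov's inequality.

Integrate over these rises and sum over the choices. By Stirling's formula, the resulting event has probability at least

$$q^{M'}\frac{(K^2\tau\rho)^\nu}{(\nu!)^2}\,n^{-C(1+\nu n^{-1/4})}\ge q^{M'}\exp\{2K(\tau\rho)^{1/2}-C(1+\nu n^{-1/4})\log n\}.$$

On this event, the increment of $f$ from the left end of the block stays within $C\rho\nu^{-1/2}+n^{-2}$ of the increment of the chord of $g$. Here $\rho\nu^{-1/2}\asymp(KJ)^{-1/2}$, and the chord is within $CJ^{-2}$ of $g$. The total rise is within $n^{-2}$ of $\rho$.

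The events for different blocks are independent. Require also that $t_M$ is a zero node and that $|\alpha-g(0)|\le n^{-2}$. The lemma follows, since $\sum(\tau\rho)^{1/2}\ge\int\sqrt{g'}$ by concavity. ∎

## 4. The transition to a staircase

Put

$$k=(n/\log n)^{1/3},\qquad m_*=k\log n=n^{1/3}(\log n)^{2/3}.$$

**Theorem 1.** Let $f_0\in C^1[0,1]$ be non-decreasing. Suppose that $m/m_*\to\lambda\in(0,\infty]$ and $\log m/\log n\to a<7/12$. Put $b=7/6-2a$ and

$$s_*=\frac{8\sqrt2}{3}\sigma(\delta\lambda)^{3/2},\qquad F_*=\{x:f_0'(x)<s_*\},\qquad\Phi=\Big(\frac{b^2}{12}\Big)^{1/3}\int_{F_*}\Big(\frac{f_0'}{\sigma}\Big)^{2/3}.$$

Assume that $\{x:f_0'(x)=s_*\}$ has length zero. Then the following hold.

(a) The symmetric difference of $F$ and $F_*$ satisfies $|F\triangle F_*|\to0$.

(b) We have $k^2\|f-f_0\|_n^2\to\sigma^2\Phi$ and $N/k\to\Phi/b$.

(c) The posterior mean satisfies $k^2\|\bar f-f_0\|_n^2\to\sigma^2\Phi$ in probability, whereas

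$$k^2E_0\int\|f-\bar f\|_n^2\,d\Pi_n\to0 .$$

Hence, if $\Phi>0$, the smallest $\|\cdot\|_n$-ball about $\bar f$ with any fixed credibility level below 1 contains $f_0$ with probability tending to 0.

For a linear $f_0$ with slope $s>0$, the flat proportion of the curve therefore jumps from 0 to 1 as $\delta\lambda$ crosses $\{3s/(8\sqrt2\,\sigma)\}^{2/3}$. For a curved $f_0$, part of the curve can be a staircase while the rest is not. Part (c) shows that averaging over the posterior does not remove the error of the staircase. Rousseau and Szabó (2020) found a related logarithmic gap between error and posterior spread for sieve priors. The rate $k^{-2}$ is the familiar rate of jump-penalized least squares (Boysen *et al.*, 2009).

*Proof.* Define $\varphi(s)=(b^2s^2/12)^{1/3}$ and

$$X=\frac{\|u\|^2}{m_*},\qquad Y=\frac{bN\log n}{m_*},\qquad H=\frac X2+Y+\frac{\delta M}{m_*}(1-|F|),$$

$$H_*=\int_0^1\min\{\tfrac32\varphi(f_0'),\delta\lambda\}.$$

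If $\lambda<\infty$ then $a=1/3$ and $b=1/2$. In all cases, $\tfrac32\varphi(s)<\delta\lambda$ is equivalent to $s<s_*$. We show that the posterior nearly minimizes $H$, and then identify the near minimizers.

*Step 1: a lower bound for $\Lambda_n$.* Fix a large constant $Q$. Since $M/k\ge c\log n$, we can cut $[0,1]$ at sites into blocks of length $\{1+o(1)\}Q/k$. Require all block end points to be zero nodes, and require $|\alpha-f_0(0)|\le n^{-2}$.

Consider a block with $M'$ cells, over which $f_0$ has rise $\rho$ and mean slope $s$. Uniformly over blocks, $f_0$ is within $o(1/k)$ of its chord. We fill the block in one of two ways. In both the rise of $f$ is within $n^{-2}$ of $\rho$, so the errors at block end points are $O(1/n)$.

For a *smooth filling*, make the first and last interior sites positive nodes, and leave the other interior sites empty. Take the two values in $[s',s'+n^{-2}]$, where $s'=sM'/(M'-1)$. This has probability at least $c\,q^{M'}e^{-\delta M'}n^{-5}$. On the block $u=o(1/k)$, so its contribution to $\|u\|^2$ is $o(\log n)$.

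For a *staircase filling*, divide the block into $\nu=\max\{1,\lceil Q\varphi(s)/b\rceil\}$ equal parts, and let $\eta_n=1/\log\log n$. Within $\eta_n/k$ of the midpoint of each part, place one positive node whose two adjacent sites are zero nodes. Require only that the other sites are not positive nodes.

A node of this kind with value $\gamma$ produces the rise $\gamma/M$. Let the first $\nu-1$ rises lie in $[(1-\eta_n)\rho/\nu,\rho/\nu]$, and let the last bring the total into $[\rho,\rho+n^{-2}]$. All the values of $\gamma$ are $O(M/k)=o(n^{1/2})$, so their prior densities are of order $n^{-1/2}$. If $\nu\ge2$ then $\rho\asymp1/k$. Counting positions and values, each of the first $\nu-1$ nodes then contributes a factor of at least

$$c_Q(\eta_nM/k)^2n^{-1/2}=n^{-b+o(1)}.$$

The last node contributes at least $n^{-3}$. The filling thus has probability at least $q^{M'}n^{-Q\varphi(s)-3+o(1)}$.

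On the block $u=O(1/k)$. Outside intervals of total length $o(1/k)$, it is within $o(1/k)$ of a centred sawtooth with $\nu$ teeth. The contribution of the block to $\|u\|^2/2$ is therefore

$$\Big\{\frac{Q^3s^2}{24\nu^2}+o(1)\Big\}\log n\le\{Q\varphi(s)/2+o(1)\}\log n .$$

Use the staircase filling when $s<s_*$ and the smooth filling otherwise. There are $\{1+o(1)\}k/Q$ blocks, so inequality (1) gives

$$\log\Lambda_n\ge M\log q-m_*\{H_*+5/Q+o(1)\}+Z,\tag{7}$$

where $Z$ is centred normal with variance $O(m_*)$.

*Step 2: the posterior distribution of $H$.* Fix $0<\eta<1/2$. Note that $\omega_{J_0}\ge cJ_0d^{2/3}$ and $K^2=n^{2/3-b+o(1)}$. Apply inequality (5), and then Lemma 2 with $z=n^{(1-2\eta)b}$ and $\theta=(1-2\eta)\delta$. Since $zK^2\le J_0^2$ for large $n$,

$$\int\exp\{(1-2\eta)m_*H\}\,\mathcal L\,d\Pi\le q^M\exp(\Gamma/\eta+C_\eta J_0).\tag{8}$$

Now $J_0=o(m_*)$. Divide by $\Lambda_n$, use inequality (7) and apply Markov's inequality. As $\eta$ and $1/Q$ can be arbitrarily small,

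$$H\le H_*+o(1)\quad\text{with high probability.}\tag{9}$$

Taking instead $\eta=1/4$, and using Jensen's inequality before taking expectations, gives

$$E_0\int\|u\|^2\,d\Pi_n\le Cm_*.\tag{10}$$

*Step 3: the cost of a flat set.* We claim that, for each fixed $w>0$ and uniformly over $f$ with $H\le H_*+1$,

$$\frac{w^2X}{2}+\frac Yw\ge\frac32\int_F\varphi(f_0')-o(1).\tag{11}$$

Cut $[0,1]$ into a fixed number $Q'$ of equal parts. Distinct components of $F$ are separated by positive nodes, so $F$ is cut into at most $N+Q'$ intervals. Consider one of length $\tau$, and let $s$ be the minimum of $f_0'$ on the part containing it. Its interior contains $\nu\ge n\tau-1$ design points. Since $f$ is constant there, they contribute to $\|u\|^2$ at least

$$s^2(\nu^3-\nu)/(12n^2)\ge ns^2\tilde\tau^3/12,\qquad\tilde\tau=(\tau-2/n)_+ .$$

By the inequality of arithmetic and geometric means,

$$\frac{w^2ns^2\tilde\tau^3}{24}+\frac{b\log n}{w}\ge\frac32m_*\varphi(s)\tilde\tau .$$

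Sum over the intervals, noting that $N=O(k)$. Letting first $n$ and then $Q'$ tend to infinity proves inequality (11).

*Step 4: parts (a) and (b).* If $\lambda=\infty$, inequality (9) forces $|F|\to1$. If $\lambda<\infty$, inequality (11) with $w=1$ gives

$$H\ge H_*+\int_{F\triangle F_*}|\tfrac32\varphi(f_0')-\delta\lambda|-o(1).$$

The integrand is positive almost everywhere, so part (a) follows from inequality (9).

In both cases $\int_F\varphi(f_0')\to\Phi$, and inequalities (9) and (11) give $X/2+Y\to3\Phi/2$. Along any sequence of functions satisfying inequality (9), a limit point of $(X,Y)$ therefore satisfies $w^2X/2+Y/w\ge3\Phi/2$ for all $w>0$, with equality at $w=1$. Differentiating at $w=1$ gives $X=Y$, and so $X=Y=\Phi$. This is part (b).

*Step 5: part (c).* Differentiation under the integral shows that $\partial\bar f(x_i)/\partial y_i$ is the posterior variance of $f(x_i)$, which is integrable by inequality (10). We apply the identity of Stein (1981), as Meyer and Woodroofe (2000) did for isotonic least squares, to obtain

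$$E_0\int\|f-\bar f\|^2\,d\Pi_n=E_0\langle\varepsilon,\bar f-f_0\rangle .$$

The function $\bar f$ is non-decreasing. By inequalities (5) and (10), the right-hand side is at most $C\eta m_*+CJ_0/\eta$ for every $0<\eta\le1$. It is therefore $o(m_*)=o(n/k^2)$.

The limit for $\bar f$ now follows from part (b) and the triangle inequality. By Markov's inequality the credible radius is $o(1/k)$ in probability, which gives the last statement. ∎

## 5. Asymptotic properties for other numbers of knots

### 5.1. Few knots

Well below the transition, knot selection works as intended. For $m$ between about $n^{1/7}$ and $n^{1/3}$, the posterior attains the minimax rate for three derivatives, up to a logarithmic factor.

**Theorem 2.** Let $f_0\in C^3[0,1]$, with $f_0'>0$ and $f_0'''$ not identically zero. If $\log m/\log n\to a\in(0,1/3)$, then $|F|\to0$ and

$$\|f-f_0\|_n^2\asymp\max\{m^{-6},(\log n/n)^{6/7}\}.$$

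*Proof.* Put $\kappa=\min\{M,(n/\log n)^{1/7}\}$ and $T=n\kappa^{-6}\ge\kappa\log n$. Choose sites, including both end points, with spacings of exact order $1/\kappa$. There is a continuously differentiable quadratic spline $g$ with these knots and $\|g-f_0\|_\infty\le C\kappa^{-3}$ (de Boor, 1978). Comparison with Taylor polynomials on each piece gives $\|g'-f_0'\|_\infty\le C\kappa^{-2}$, so $g'>0$.

Require these sites to be the nodes, and require the slopes and the intercept to be within $1/n$ of those of $g$. This has prior probability at least $(1-p)^Mn^{-C\kappa}$. By inequality (1), with probability tending to 1,

$$\Lambda_n\ge(1-p)^Me^{-CT}.\tag{12}$$

Let $N'$ be the total number of nodes. There are at most $M^\nu$ node sets of size $\nu$, each with probability at most $(1-p)^MC^\nu$. For each of them $u$ lies in a linear space of dimension at most $\nu+2$. A union bound for $\chi^2$ variables shows that, with probability tending to 1,

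$$\langle\varepsilon,u\rangle\le C\|u\|(N'\log n)^{1/2}\quad\text{for all }f.$$

Let $\mathcal A_1=\{\|u\|^2\ge C_1(N'\log n+T)\}$. For large $C_1$ we then have $\mathcal L\le\exp(-\|u\|^2/4)$ on $\mathcal A_1$, and summing over $N'$ gives $\Lambda_n(\mathcal A_1)\le(1-p)^Me^{-C_1T/4}$. By inequality (12), $\Pi_n(\mathcal A_1)\to0$ if $C_1$ is large enough.

Call a node *bad* if its value is zero or exceeds $1+\max f_0'$. On a cell that is flat or adjacent to a bad node, $u$ is within $CM^{-3}$ of a quadratic whose derivative at an end point has modulus at least $c$. Hence $|u|\ge c/M$ on a fixed proportion of the cell, and the cell contributes at least $cn/M^3$ to $\|u\|^2$. Consequently

$$\#\{\text{bad nodes}\}+M|F|\le CM^3\|u\|^2/n.\tag{13}$$

Let $\mathcal A_2=\{N'>C_2T/\log n\}\setminus\mathcal A_1$, with $C_2\ge1$. Since $M^3\log n=o(n)$, at most a tenth of the nodes are bad on $\mathcal A_2$. A node has prior probability at most $Cn^{-1/2}$ of not being bad, so

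$$\Pi(\mathcal A_2\cap\{N'=\nu\})\le(1-p)^M(CMn^{-9/20})^\nu\le(1-p)^Mn^{-\nu/10}.$$

For large $C_2$, equation (2) and inequality (12) give $\Pi_n(\mathcal A_2)\to0$. Thus, with high probability,

$$\|u\|^2\le CT,\qquad N'\le\min(M+1,C_2T/\log n)\le C\kappa .$$

Inequality (13) then gives $|F|\le CM^2\kappa^{-6}\to0$.

For the lower bound, take an interval of length at least $c$, with end points at sites, on which $|f_0'''|\ge c$. The nodes cut it into at most $N'+1$ pieces, on each of which $f$ is quadratic. On a piece of length $\tau\ge1/M$, the third differences of $u$ with step $\lfloor n\tau/6\rfloor/n$ have modulus at least $c\tau^3$. The piece therefore contributes at least $cn\tau^7$ to $\|u\|^2$. By convexity, $\|u\|^2\ge cn(N'+1)^{-6}\ge cT$. ∎

### 5.2. Many knots

Informally, beyond $m=n^{7/12}$ the number of available positions outweighs the prior cost of a step. The staircase becomes finer, with about $K$ steps, and the error falls again. However, the prior also rewards the functional $G$. This pulls the two ends of the curve outwards, and eventually dominates the data.

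**Theorem 3.** Let $f_0\in C^2[0,1]$ with $f_0'>0$. Suppose that $\log m/\log n\to a>7/12$ and $m=o(n^{5/4})$. Then $1-|F|=O(n^{-1/4})$, and

(a) if $a\le3/4$, then $\|f-f_0\|_n^2=n^{-3/8+o(1)}m^{-1/2}$;

(b) if $a>3/4$, then $\|f-f_0\|_n^2\asymp(m/n^{5/4})^{3/2}$.

*Proof.* Here $n^{1/3+c}\le K=o(n)$. Put

$$h_0=(K/n)^{1/2},\qquad J=\lceil1/h_0\rceil,\qquad T=Kh_0+h_0^{-1}\log n+R(h_0).$$

Then $Kh_0\ge n^c$ and $T=o(K)$. From the identity $Kn^{-1/4}=h_0^{-1/4}(Kh_0)^{3/4}$ we see that $T=n^{o(1)}/h_0$ in case (a) and $T\sim Kh_0$ in case (b). In each case $T/n$ is the rate asserted.

For $1/n\le h\le1/3$, let $\psi^h$ be the weight with values

$$K\,f_0'(x_i)^{-1/2}\min\big[1,\{\min(i,n+1-i)/(nh)\}^{2/3}\big].$$

Summing the squared increments gives $\|\Delta\psi^h\|^2\le CK^2/(nh)$. For any $\psi>0$,

$$\int\psi\,df_0+\int\frac{K^2}\psi=G(f_0)+W(\psi),\qquad W(\psi)=\int\frac{f_0'}{\psi}\Big(\psi-\frac K{\sqrt{f_0'}}\Big)^2 .\tag{14}$$

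For $\psi=\psi^h$, the integrand of $W$ is at most $CK(h/d)^{2/3}$ where $d<h$, and at most $CK/n^2$ elsewhere. Hence $W(\psi^h)\le CKh$.

*Step 1: upper bounds.* Apply Lemma 4 with $g=f_0$. On the event in that lemma, $\|u\|^2\le C(Kh_0^2+1/h_0)$. By inequality (1), with probability tending to 1,

$$\Lambda_n\ge q^M\exp\{G(f_0)-CT\}.\tag{15}$$

Next apply Lemma 1 with $\eta=1/4$ and $\psi=\max(\psi^{h_0},4\omega_J)$, for which $\|\Delta\psi\|^2\le CKh_0$. With probability tending to 1, $\|v\|^2\le2J$ and $|\xi|\le2\omega_J\le\psi/2$. Then

$$\mathcal L(f)\le\exp\Big\{-\|u\|^2/4+CT-\int(\psi+\xi)\,du\Big\}.\tag{16}$$

Since $\omega_J^2\le nh_0\log n=o(K^2)$, we have $\psi\le CK$ everywhere and $\psi=\psi^{h_0}$ where $d\ge h_0$. It follows that

$$W(\psi+\xi)\le CKh_0+CK^{-1}nh_0\log n\le CT .$$

Lemma 3 is deterministic, so it applies to $\psi+\xi$, with $\zeta=0$. Together with expressions (14) and (16) it gives

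$$\Lambda_n(\|u\|^2>t)\le q^M\exp\{G(f_0)+CT-t/4\}.$$

By inequality (15), $\|u\|^2\le CT$ with high probability.

Using instead Lemma 2, with $A=cK$, $z=1$ and $\theta=\delta/2$, gives

$$\Lambda_n\{M(1-|F|)>t\}\le q^M\exp(CK-\delta t/2).$$

Hence $1-|F|=O(K/M)=O(n^{-1/4})$.

*Step 2: the lower bound in case (b).* By equation (3), $\|u\|^2\le t$ implies that $|\int\psi^h\,du|\le CK\{t/(nh)\}^{1/2}$. Lemma 3 and equation (14) therefore give

$$\Pi(\|u\|^2\le t)\le q^M\exp\Big\{G(f_0)+CKh+CK\Big(\frac t{nh}\Big)^{1/2}+CR(h)\Big\}.\tag{17}$$

Let $x'$ be the left end point of the last block in Lemma 4, and apply that lemma to $g(x)=f_0(x)+\eta(x-x')_+$, where $0<\eta\le1$. Then $G(g)\ge G(f_0)+c\eta Kh_0$. On the event in the lemma, $\|u\|^2\le\{C\eta^2+o(1)\}Kh_0$, and the error term in the lemma is $o(Kh_0)$. Fix a small $\eta$. By inequality (1) there is a $c_1>0$ such that, with probability tending to 1,

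$$\Lambda_n\ge q^M\exp\{G(f_0)+c_1Kh_0\}.$$

In inequality (17) take $h=\eta_1h_0$ and $t=\eta_1^3Kh_0$. The exponent is then at most $G(f_0)+\{C\eta_1+o(1)\}Kh_0$. For small $\eta_1$, equation (2) gives $\Pi_n(\|u\|^2\le t)\to0$.

*Step 3: the lower bound in case (a).* Fix a small $\eta>0$, and put $J'=\lceil n^\eta/h_0\rceil$ and $t=n^{-2\eta}/h_0$. Then $T=o(J')$ and $J'\le K$.

Divide $[1/3,2/3]$ into $J'$ equal intervals. For the $l$th, take a trapezoidal weight $\chi_l$ that is supported in its middle half, equals 1 on its middle quarter $I_l$ and satisfies $\|\Delta\chi_l\|^2\le CJ'/n$. Let $Z_l$ be auxiliary independent standard normal variables, and put $\zeta=(KJ')^{1/2}\sum_lZ_l\chi_l$. By equation (3),

$$E_Z\exp\Big(-\mathrm i\int\zeta\,du\Big)=\exp\Big(-\frac{KJ'}2\sum_l\langle\Delta\chi_l,u\rangle^2\Big).$$

This is positive for every $u$. The vectors $\Delta\chi_l$ have disjoint supports, so when $\|u\|^2\le t$ it is at least $\exp\{-CK(J')^2t/n\}\ge e^{-CT}$. In that case also $|\int\psi^{h_0}du|\le CK^{1/2}\le CT$. Thus, for every $f$,

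$$\mathbf 1\{\|u\|^2\le t\}\le e^{CT}E_Z\exp\Big\{-\int(\psi^{h_0}+\mathrm i\zeta)\,du\Big\}.$$

Integrate with respect to $\Pi$, interchange the expectations and apply Lemma 3. This gives

$$\begin{aligned}\Pi(\|u\|^2\le t)&\le q^M\exp\{G(f_0)+CT\}\prod_{l=1}^{J'}E\exp\{-c\min(K/J',Z_l^2)\}\\&\le q^M\exp\{G(f_0)+CT-cJ'\}.\end{aligned}$$

By equation (2) and inequality (15), $\Pi_n(\|u\|^2\le t)\to0$. Since $\eta$ can be arbitrarily small, the proof is complete. ∎

### 5.3. Consistency

**Theorem 4.** Let $f_0\in C^2[0,1]$ with $f_0'>0$, and let $m\to\infty$ with $\log m=O(\log n)$. Then $\|f-f_0\|_n\to0$ under the posterior if and only if $m=o(n^{5/4})$. If $m/n^{5/4}$ is bounded away from zero, there is a $c>0$ such that $\|f-f_0\|_n\ge c$ with high probability.

*Proof.* Suppose that $m=o(n^{5/4})$. By passing to subsequences we may assume that $\log m/\log n\to a$. Theorem 3 covers $a>7/12$.

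If $a\le7/12$, inequality (5) gives $\mathcal L\le\exp(4\Gamma-\|u\|^2/4)$, where $\Gamma=o(n)$ in probability. For each $\eta>0$, splines with a bounded number of nodes give

$$\Pi(\|u\|_\infty\le\eta)\ge(1-p)^Mn^{-C_\eta}=e^{-o(n)}.$$

By inequality (1), $\Lambda_n\ge e^{-\eta^2n}$ with probability tending to 1, and consistency follows.

Now suppose that $m\ge cn^{5/4}$, possibly along a subsequence, so that $K\ge cn$. Apply Lemma 4 with $J=\lceil\log n\rceil$ and $g(x)=f_0(x)+\eta x$. For a small fixed $\eta$, inequality (1) gives, with probability tending to 1,

$$\Lambda_n\ge q^M\exp\{G(f_0)+c\eta K-C\eta^2n-o(K)\}\ge q^M\exp\{G(f_0)+c_1K\}.$$

The derivation of inequality (17) did not use $K=o(n)$. With $h=\eta_1$ and $t=\eta_1^3n$, its exponent is at most $G(f_0)+\{C\eta_1+o(1)\}K$. For small $\eta_1$, equation (2) gives $\Pi_n(\|u\|_n^2\le\eta_1^3)\to0$. ∎

## Appendix A: Proof of Lemma 1

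Split $\{0,\ldots,n\}$ into $J$ runs of consecutive indices, each of size at most $3n/J$. Let $v$ be obtained by replacing each $\varepsilon_i$ by the mean over its run, so that $\|v\|^2\sim\chi_J^2$. Put $\xi_i=\sum_{l<i}(\varepsilon_l-v_l)$. Then $\xi_0=\xi_{n+1}=0$ and $\Delta\xi=\varepsilon-v$. By equation (3),

$$\langle\varepsilon,u\rangle=\langle v-\Delta\psi,u\rangle-\int(\psi+\xi)\,du .$$

Inequality (4) follows from $\langle w,u\rangle\le\eta\|u\|^2+\|w\|^2/(4\eta)$.

The partial sums $\xi_i$ vanish at the ends of the runs. After $j$ terms of a run of size $\nu$, the partial sum is centred normal with variance

$$j(\nu-j)/\nu\le\min(j,\nu-j,\nu/4).$$

Hence $\operatorname{var}(\xi_i)\le\min(i,n+1-i,n/J)$, and each of the $n$ values of $\xi/\omega_J$ has variance at most $1/\log n$. It follows that $\mathrm{pr}(\Xi>t)\le2n^{1-t^2/2}$, which gives both statements about $\Xi$. ∎
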